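# A First-Order Complete Temporal Logic for All MSO-Decidable Classes of Words with Binary Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order (FO) complete temporal logics have been found for one model of program executions at a time: LTL for words, NWTL for nested words, and POTL for operator precedence words. We consider finite words and $\omega$-words equipped with finitely many binary relations. We prove that such a logic exists for every class of them on which satisfiability of monadic second-order logic (MSO) is decidable. More generally, it exists whenever the finite prefixes, taken with their order, have bounded clique-width. One logic serves all these classes: POTL, evaluated after an FO-definable reordering and relabeling of the positions. The main step shows that a finite word of bounded width has a decomposition of optimal width that is FO-definable without parameters. For every fixed MSO coding of executions, formulas compile into automata of singly exponential size, and model checking takes exponential time.

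**Keywords.** Temporal Logic, First-Order Completeness, Operator Precedence Languages, Clique-Width, Definable Decompositions, Model Checking.

## 1. Introduction

A specification language for model checking is commonly asked to meet two requirements. It should express every first-order (FO) property of an execution, and its formulas should compile into automata of at most exponential size. FO itself fails the second requirement, since its satisfiability problem is non-elementary already on words [Sto74]. LTL meets both, the first one by Kamp's theorem [Kam68].

Executions of procedural programs carry more structure than a linear order. Nested words add a matching between calls and returns, and NWTL meets both requirements on them [AAB+08]. Chiari, Mandrioli and Pradella observed that one event, such as an exception, may have to be matched with many calls. They therefore moved to Operator Precedence (OP) words, and proved that their logic POTL is FO-complete on them [CMP19, CMP22].

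Their motivating examples also include continuations and context switches. However, the chain relation of an OP word never crosses itself, while the matchings produced by two interleaved stacks, or by a stack that is resumed twice, do. Many decidable models of such behaviors are known, most of them explained by bounded tree-width or split-width [MP11, CGN12]. Temporal logics with good decision procedures are available too [BCGZ14]. But the completeness proofs for NWTL and POTL do not carry over. They read a tree directly off the given relation, and apply Marx's theorem on ordered trees [Mar05]. In general no tree is given. Monadic second-order logic (MSO) can guess one, but FO can neither guess nor iterate.

We show that FO can nevertheless define one. A *linked word* is a finite word or an $\omega$-word with a fixed finite number of arbitrary binary relations on its positions. Its *width* is a variant of rank-width that takes the order into account. We prove the following.

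1. For each $k$, one FO formula defines a decomposition of optimal width in every finite linked word of width at most $k$ (Theorem 3.6 and Corollary 3.7).
2. The positions of a linked word of finite width can be reordered and relabeled into an OP word over a fixed $4\times4$ precedence matrix. For bounded width, each of the two words is FO-definable in the other (Lemmas 5.1 and 5.2).
3. POTL evaluated on the reordered word, which we call RPOTL, is FO-complete on every class of linked words of bounded width. By a theorem of Courcelle and Oum [CO07], this includes **every class of linked words with decidable MSO satisfiability** (Theorem 5.3).
4. For every fixed MSO coding of executions, an RPOTL formula $\varphi$ compiles into an automaton with $2^{O(|\varphi|)}$ states (Theorem 6.1).

Thus any model of linked words whose automata capture MSO effectively and have decidable emptiness also has a Kamp theorem. Some hypothesis is needed: a finite complete set of modalities bounds the number of variables that FO requires, and no such bound exists on arbitrary finite ordered graphs [Ros08].

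The operators of RPOTL follow a computed tree, so they are less readable than those designed for one model. Hand-made operators can be added with the same complexity bound. The constants in that bound depend on the coding, and we do not estimate them.

Section 2 introduces linked words and recalls what we need about POTL. Section 3 builds the definable tree. Section 4 defines RPOTL and compares it with earlier work. Section 5 proves FO-completeness, and Section 6 treats model checking. Appendix A derives bounded width from decidability.

## 2. Linked Words and Operator Precedence Words

### 2.1. Linked Words

Fix a finite set $AP$ of atomic propositions and an integer $m\ge0$.

**Definition 2.1.** A *linked word* is a structure $w=\langle U,<,P,R_1,\dots,R_m\rangle$. Here $U$ is $\{1,\dots,n\}$ with $n\geq1$ or $\{1,2,\dots\}$, the order $<$ is the usual one, $P\colon AP\to\mathcal P(U)$, and the *links* $R_i\subseteq U\times U$ are arbitrary.

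FO and MSO use this signature, and MSO quantifies over sets of positions. A class is *MSO-decidable* if one can decide whether a given MSO sentence holds in some member of it.

A *modality* is an FO formula $\mu(x,X_1,\dots,X_a)$ with one free position variable and $a\ge0$ set variables. It acts as an $a$-ary temporal operator, with $X_i$ standing for the set of positions where the $i$-th argument holds. A *finite basis* for a class is a finite set of modalities that, together with the propositions and Boolean connectives, expresses on that class every FO formula with one free variable.

### 2.2. Width

Let $R_0$ be the successor relation, and write $\overline X=U\setminus X$. Let $R_i[X,Y]$ be the adjacency matrix of $R_i$ with rows $X$ and columns $Y$. The *cost* of $X\subseteq U$ is
$$\kappa(X)=\sum_{i=0}^m\Big(\operatorname{rk}R_i[X,\overline X]+\operatorname{rk}R_i[\overline X,X]\Big),$$
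with ranks taken over $\mathrm{GF}(2)$. The term for $i=0$ is the number $g(X)$ of pairs of consecutive positions separated by $X$.

The cost is invariant under complement. By the submodular inequality for ranks of submatrices (see [OS06]),
$$\kappa(X\cap Y)+\kappa(X\cup Y)\le\kappa(X)+\kappa(Y),\tag{1}$$
$$\kappa(X\setminus Y)+\kappa(Y\setminus X)\le\kappa(X)+\kappa(Y),\tag{2}$$
where (2) is (1) applied to $X$ and $\overline Y$.

A nonempty set $D\subseteq U$ induces a *subword* $w[D]$, which has its own successor relation and cost function $\kappa_D$. Comparing separated pairs and submatrices gives
$$\kappa_D(X\cap D)\le\kappa(X),\qquad \kappa(Z)\le\kappa_D(Z)+\kappa(D)\quad\text{for }Z\subseteq D.\tag{3}$$

A *decomposition* of a finite linked word is an unrooted tree whose leaves are the positions and whose inner nodes have degree three. Each edge *displays* the two sets of positions on its sides. The width of the decomposition is the largest cost of a displayed set, and the *width* of $w$ is the least width of its decompositions. By (3), taking a subword does not increase the width. The width of an $\omega$-word is the supremum of the widths of its finite prefixes.

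The next proposition follows from known results, as shown in Appendix A.

**Proposition 2.2.** *A class of linked words has bounded width if it is MSO-decidable. It also has bounded width if its finite prefixes have bounded clique-width, where $<$ counts as one of the edge relations.*

We also use decompositions of a partition of $U$, whose leaves are the parts. All decompositions have the following property.

> **(B)** Given at least $3s$ marked leaves, with $s\ge1$, some edge has at least $s$ marked leaves on each side.

Indeed, a minimal displayed set with at least $s$ marked leaves is a leaf or a union of two smaller displayed sets. So it has fewer than $2s$ marked leaves.

### 2.3. OP Words and POTL

An *operator precedence matrix* assigns to ordered pairs of letters one of the relations $\lessdot,\doteq,\gtrdot$. A word is preceded by a delimiter $\#$, which is in relation $\lessdot$ with every letter. A finite word is also followed by a delimiter, with which every letter is in relation $\gtrdot$.

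The matrix drives a parser whose stack initially holds the left delimiter. Let position $i$ be on top of the stack, and let $j$ be the next input position.

- If $i\lessdot j$, the parser reads $j$ and pushes it.
- If $i\doteq j$, it reads $j$ and replaces $i$ with $j$.
- If $i\gtrdot j$, it pops $i$ without reading $j$.

The *chain relation* $\chi(h,j)$ holds iff a pop performed while $j$ is the next position leaves $h$ on top. An *OP word* is a word with its delimiters, its order and its chain relation. Its letters are sets of propositions. Each contains one *structural label*, and precedence depends only on that label.

POTL is built from propositions, Boolean connectives, and finitely many next, back, until and since operators that follow the order and $\chi$. We need only the following fact about it.

**Theorem 2.3** ([CMP19] for finite words, [CMP22] for both cases). *Fix a finite set of propositions and a precedence matrix. Every POTL operator is FO-definable from $<$, $\chi$ and the propositions. Every FO formula with one free variable is equivalent to a POTL formula on finite OP words, and also to a POTL formula on OP $\omega$-words.*

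## 3. A Definable Syntax Tree

Fix $k$. We call a notion *definable* if a single FO formula without parameters expresses it in all the words of width at most $k$ under consideration.

A nonempty finite set of cost at most $r$ is a union of at most $r+1$ intervals, so a tuple of $2r+2$ positions describes it. Moreover, "$\kappa(X)\le r$" is an FO condition, because a rank bound says that all minors of a fixed size vanish. Hence, for fixed $r$, **FO can quantify over finite sets of cost at most $r$**. We use this freely.

For distinct finite sets, write $X\prec Y$ if the largest element of their symmetric difference lies in $Y$. This is a definable linear order that extends strict inclusion. The *first* set with a given property is the $\prec$-least one.

We start from a star and refine it in $k$ rounds. Round $j$ adds sets of cost $j$, until no remaining piece can be split into two large halves at that cost. The difficulty is to perform a whole round without recursion. In Sections 3.1 and 3.2, $w$ is finite, has at least three positions, and has width at most $k$.

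### 3.1. Torsos

Two sets *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $\overline{X\cup Y}$ are all nonempty. A family is *laminar* if any two of its members are disjoint or nested.

A *partial decomposition* is a tree with leaf set $U$ whose inner nodes have degree at least three. We identify it with its family $\mathcal T$ of displayed sets. These families are exactly the families of pairwise non-crossing, nonempty proper subsets of $U$ that contain the singletons and are closed under complement [Bun71].

Deleting an inner node partitions $U$ into *parts*. We call this partition the *torso* of the node, and order its parts by their least positions. For a torso $V$, a *$V$-set* is a union $X$ of parts, and $\|X\|$ is its number of parts. The following facts are read off the tree.

- A $V$-set crosses no member of $\mathcal T$, and no $V'$-set for another torso $V'$.
- For each $Y\in\mathcal T$, either $Y$ or $\overline Y$ lies inside one part of $V$.
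- Adding a non-crossing family of nonempty proper $V$-sets and their complements replaces the node of $V$ with a subtree. Each part of a resulting torso is a part of $V$ or one of the added sets.

Every inner node is the median of three leaves, and its parts are the maximal members of $\mathcal T$ that contain at most one of the three. So, if $\mathcal T$ is definable and its members have cost at most $k$, then FO can quantify over torsos and their parts. It can also compare $\|X\|$ with any constant.

A torso $V$ is *$(s,j)$-unbreakable* if every $V$-set $X$ with $\|X\|\ge s$ and $\|\overline X\|\ge s$ has cost greater than $j$. For $0\le j\le k$ we construct a partial decomposition $\mathcal T_j$ and a constant $s_j$ with the following property.

> **(I$_j$)** $\mathcal T_j$ is definable and its members have cost at most $k$. Each of its torsos is $(s_j,j)$-unbreakable and has a decomposition of width at most $k$.

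The star $\mathcal T_0$ satisfies (I$_0$) with $s_0=1$, since $g(X)\ge1$ for every nonempty proper subset $X$.

### 3.2. One Round

Let $1\le j\le k$, assume (I$_{j-1}$), and put
$$s=s_{j-1},\qquad h=(k+2)ks,\qquad b=(k+2)h,\qquad \ell=s_j=b+3s.$$

All torsos $V$ of $\mathcal T_{j-1}$ are treated at the same time. If $V$ is $(\ell,j)$-unbreakable, we leave it unchanged. Otherwise, let $A$ be the first $V$-set of cost at most $j$ with at least $\ell$ parts on each side. We perform the construction below once for $W=A$ and once for $W=\overline A$.

Since $\overline W$ has at least $s$ parts, every $V$-set $X\subseteq W$ with $\|X\|\ge s$ has cost at least $j$. Call such a set *tight* if its cost is exactly $j$.

**Lemma 3.1.** *Let $Y$ be tight.*

*(a) If $X$ is tight and $\|X\cap Y\|\ge s$, then $X\cap Y$ and $X\cup Y$ are tight.*

*(b) If $Z$ is a $V$-set and $\|Y\setminus Z\|\ge s$, then $\kappa(Z\setminus Y)\le\kappa(Z)$.*

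*Proof.* In (a), both sets have cost at least $j$, and by (1) their costs sum to at most $2j$. In (b), we have $\kappa(Y\setminus Z)\ge j=\kappa(Y)$, and the claim follows from (2). ∎

**Clusters and cores.** For a part $t\subseteq W$, let $W_t$ be the union of the parts of $W$ up to and including $t$. A *$t$-cluster* is an inclusion-maximal tight subset of $W_t$ that has at least $\ell$ parts. A *cluster* is a $t$-cluster for some $t$.

Suppose that a $t$-cluster $C$ and a $t'$-cluster $D$, with $t\le t'$, share at least $s$ parts. Then $C\cup D$ is a tight subset of $W_{t'}$, so $C\subseteq D$. Hence two clusters are nested or share fewer than $s$ parts. In particular, the clusters containing a given cluster form a chain. So the clusters form a tree under inclusion, with root $W$.

Order the children of each cluster by $\prec$. For incomparable clusters $D$ and $C$, say that $D$ is *left of* $C$ if it lies to the left of $C$ in this ordered tree. The *core* of $C$ is
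$$C^\circ=C\setminus\bigcup\{D\mid D\text{ is left of }C\}.$$

**Lemma 3.2.** *The cores form a laminar family. Every cluster $C$ satisfies $\kappa(C^\circ)\le j$ and $\|C\setminus C^\circ\|<b$.*

*Proof.* If $D$ is left of $C$, then $C^\circ$ is disjoint from $D$, and hence from $D^\circ$. Suppose $C\subseteq C'$. Every cluster left of $C'$ is also left of $C$, so $C^\circ\subseteq C'^\circ$. This proves laminarity.

A cluster $D$ left of $C$ has more than $\ell-s\ge s$ parts outside $C$. Applying Lemma 3.1(b) repeatedly, we obtain
$$\kappa\Big(C\setminus\bigcup\mathcal D\Big)\le j\quad\text{for every family $\mathcal D$ of clusters left of $C$.}\tag{4}$$
In particular, $\kappa(C^\circ)\le j$.

Call a maximal interval of a part a *run*. A part is a proper subset of $U$ of cost at most $k$, so it has at most $k$ runs. The runs of all the parts partition $U$.

Suppose that $\|C\setminus C^\circ\|\ge b=(k+2)h$. List the runs inside $C\setminus C^\circ$ from left to right and pick every $h$-th one, until $k+2$ runs have been picked. At least $h-1$ runs lie between two consecutive picks. For each pick, choose a cluster left of $C$ that contains it. Let $Z$ be the intersection of $C$ with the union of the chosen clusters.

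The set $Z$ contains all the picks. It has at most $(k+2)(s-1)$ parts, and so at most $(k+2)(s-1)k<h-1$ runs. Hence there is a position outside $Z$ between any two consecutive picks, and $g(Z)\ge2(k+1)$. On the other hand, (4) gives $g(Z)\le g(C)+g(C\setminus Z)\le2j\le2k$. This is a contradiction. ∎

Let $K$ be a core. Its *pieces* are the maximal cores properly contained in $K$, together with the parts of $K$ that lie in no such core. The pieces partition $K$. A set is *$K$-wide* if it has cost at most $j$ and is a union of at least $\ell$ pieces of $K$. Every $K$-wide set is tight.

The next lemma explains why no recursion is needed: the sets that remain to be handled inside $K$ all overlap.

**Lemma 3.3.** *Every $K$-wide set contains the last part of $K$.*

*Proof.* Let $X$ be $K$-wide, and let $t$ be its last part. Then $X$ is a tight subset of $W_t$ with at least $\ell$ parts, so it lies in a $t$-cluster $C$. By Lemma 3.2, $\|X\setminus C^\circ\|<b<\ell$. Therefore $C^\circ$ meets $X$, and hence meets $K$.

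If $C^\circ$ were properly contained in $K$, it would lie in one piece. Then $X$ would consist of that piece and at most $b-1$ others, which is fewer than $\ell$. By laminarity, $K\subseteq C^\circ\subseteq W_t$. So $t$ is the last part of $K$. ∎

**Chains.** Suppose that $K$-wide sets exist, and let $B$ be the first one. Then $B$ is inclusion-minimal among them, and $K$ itself is $K$-wide. Let $\mathcal L$ be the family of $K$-wide supersets of $B$. By Lemma 3.1(a), it is closed under intersection and union. For a position $x\in K$, let $L(x)$ be the least member of $\mathcal L$ containing $x$. Define
$$N(x)=\{y\in K\mid L(y)\preceq L(x)\},\qquad \mathcal N_K=\{N(x)\mid x\in K\}.$$
If there is no $K$-wide set, let $\mathcal N_K$ be empty.

**Lemma 3.4.** *$\mathcal N_K$ is a chain of $K$-wide sets. It contains every $K$-wide set that crosses none of its members.*

*Proof.* The sets $N(x)$ form a chain because $\prec$ is linear. If $z\in L(y)$, then $L(z)\subseteq L(y)$, so $L(z)\preceq L(y)$. Hence $N(x)$ is the union of the sets $L(y)$ with $L(y)\preceq L(x)$, and it belongs to $\mathcal L$. For $x\in B$ we have $N(x)=B$.

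Let $X$ be $K$-wide and cross no member of $\mathcal N_K$. Any two $K$-wide sets intersect by Lemma 3.3, and both avoid $\overline W$. So $X$ is comparable under inclusion with every $N(y)$. The minimality of $B$ gives $B\subseteq X$, and thus $X\in\mathcal L$.

Choose $x\in X$ with $L(x)$ largest under $\prec$. Then $X\subseteq N(x)$. Conversely, let $y\in N(x)$. If $L(y)=L(x)$, then $y\in L(x)\subseteq X$. If $L(y)\prec L(x)$, then $x\notin N(y)$, so comparability gives $y\in N(y)\subseteq X$. Hence $X=N(x)$. ∎

We obtain $\mathcal T_j$ from $\mathcal T_{j-1}$ by adding all cores $K$, all members of the chains $\mathcal N_K$, and their complements, for every treated torso and both choices of $W$. The members of $\mathcal N_K$ are unions of pieces of $K$, so the cores and chains inside one $W$ form a laminar family. Hence $\mathcal T_j$ is a partial decomposition. Each added set has cost at most $j$ and, by Lemma 3.2, at least $3s$ parts of $V$ on each side.

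**Lemma 3.5.** *$\mathcal T_j$ satisfies (I$_j$).*

*Proof.* *Definability.* The construction is a fixed sequence of definitions. Each quantifies only over positions, parts, and sets of cost at most $k$. In particular, $D$ is left of $C$ iff there are clusters $D'\supseteq D$ and $C'\supseteq C$ that are children of the same cluster and satisfy $D'\prec C'$. No choice depends on the triple of leaves that names the torso. So $\mathcal T_j$ is definable.

Let $V'$ be a torso of $\mathcal T_j$ that arises from the torso $V$ of $\mathcal T_{j-1}$. If $V$ was left unchanged, there is nothing more to prove. Assume that it was treated.

*Unbreakability.* Suppose that a $V'$-set $X$ has cost at most $j$ and at least $\ell$ parts of $V'$ on each side. Then $X$ is a $V$-set, it crosses no member of $\mathcal T_j$, and it does not belong to $\mathcal T_j$. The sets $A$ and $\overline A$ are cores. So, after complementing $X$ if necessary, we have $X\subseteq W$ for one of the two choices of $W$.

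Let $K$ be the least core containing $X$. A smaller core that meets $X$ neither crosses nor contains $X$, and both sets avoid $\overline W$. It is therefore contained in $X$. So $X$ is a union of pieces of $K$.

Each of these pieces belongs to $\mathcal T_j$, and its complement contains several parts of $V'$. Hence each lies inside one part of $V'$, and there are at least $\ell$ of them. So $X$ is $K$-wide. Lemma 3.4 now gives $X\in\mathcal T_j$, a contradiction.

*Width.* The torso $V'$ is obtained from $V$ by merging each of several disjoint added sets into a single part. Start from a decomposition of $V$ of width at most $k$, and merge these sets one at a time.

When a set $X$ is about to be merged, its parts are still leaves, and there are at least $3s$ of them. By (B), some edge $e$ has at least $s$ of them on each side. Subdivide $e$ and attach a new leaf for $X$ there. Then delete the old leaves inside $X$, prune empty branches, and suppress nodes of degree two.

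The new edge displays $X$, whose cost is at most $j\le k$. Every other edge displays a set $Y\setminus X$, where $Y$ was displayed before and lies on one side of $e$. The $V$-set $X\setminus Y$ has at least $s$ parts, and so does its complement. Hence $\kappa(X\setminus Y)\ge j\ge\kappa(X)$. By (2), $\kappa(Y\setminus X)\le\kappa(Y)\le k$. ∎

### 3.3. Finite Words

**Theorem 3.6.** *For every $k$, one FO formula without parameters defines, in every finite linked word of width at most $k$, the displayed sets of a decomposition of width at most $k$.*

*Proof.* A word with at most two positions has a unique decomposition. For longer words, Lemma 3.5 yields (I$_k$) after $k$ rounds. Each torso of $\mathcal T_k$ is $(s_k,k)$-unbreakable and has a decomposition of width at most $k$. By (B), it has fewer than $3s_k$ parts.

For each $r$, fix an enumeration of the finitely many trees with leaves $1,\dots,r$ and inner nodes of degree three. In each torso, number the parts in order and select the first tree that has width at most $k$. This is a finite FO case distinction. Adding the sets displayed by the selected trees gives the required decomposition. ∎

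**Corollary 3.7.** *For every $k$, an FO sentence defines the linked words of width at most $k$. Moreover, every finite linked word has a* canonical *decomposition of optimal width, which is definable on the finite words of width at most $k$, for each $k$.*

*Proof.* For a finite word, the sentence says that the sets of cost at most $k$ selected by the formula of Theorem 3.6 form a decomposition. This is an FO condition by Section 3.1, since a partial decomposition is a decomposition iff all its torsos have three parts. For an $\omega$-word, the sentence says this of every prefix.

The canonical decomposition is the one given by Theorem 3.6 when $k$ is the exact width of the word. On words of bounded width, the sentences just constructed determine that value. ∎

A *syntax tree* of a linked word is a laminar family of nonempty finite sets, called *nodes*, with the following properties. Every singleton is a node. Every other node is the disjoint union of two nodes, its *children*. Every finite set of positions lies in some node.

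For finite $w$, let $\mathcal S(w)$ consist of $U$, $\{1\}$, and the sets displayed by the canonical decomposition that avoid position $1$. This is a definable syntax tree, and the cost of each node is at most the width of $w$.

### 3.4. Infinite Words

**Lemma 3.8.** *In an $\omega$-word of width at most $k$, every set $F=\{1,\dots,n\}$ has a finite superset of cost at most $2k$.*

*Proof.* For $p\ge n$, consider the syntax tree of the prefix of length $p$. Let $\mathcal F_p$ be the family of the nonempty intersections of its nodes with $F$. For $S\in\mathcal F_p$, the nodes whose intersection with $F$ is $S$ form a chain. Let $A_p^S$ be the least of them and $B_p^S$ the greatest.

Pass to a subsequence along which $\mathcal F_p$ is a constant family $\mathcal F$, and all $A_p^S$ and $B_p^S$ converge pointwise to sets $A^S$ and $B^S$. A cost greater than $k$ is witnessed by finitely many positions, so the limits have cost at most $k$. In particular, each of them is finite or cofinite.

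Since $B^F=U$, we can choose an inclusion-minimal $S\in\mathcal F$ with $B^S$ cofinite. If $S$ is a singleton, then $A^S=S$. Otherwise, let $S_1$ and $S_2$ be the two maximal members of $\mathcal F$ properly contained in $S$. The children of $A_p^S$ are $B_p^{S_1}$ and $B_p^{S_2}$, so $A^S=B^{S_1}\cup B^{S_2}$. In both cases $A^S$ is finite.

The set $A^S\cup\overline{B^S}$ is therefore finite. It contains $F$, and its cost is at most $2k$ by (1). ∎

By (1), the finite supersets of $\{1,\dots,n\}$ of minimum cost are closed under intersection. Let $H_n$ be the least one. We have $\kappa(H_n\cup H_{n+1})\ge\kappa(H_{n+1})$, so (1) gives $\kappa(H_n\cap H_{n+1})\le\kappa(H_n)$. Hence $H_n\subseteq H_{n+1}$.

Let $Y_1\subset Y_2\subset\cdots$ be the distinct sets among the $H_n$. Put $Y_0=\emptyset$ and $D_i=Y_i\setminus Y_{i-1}$. Let $\mathcal S(w)$ consist of the sets $Y_i$ with $i\ge1$ and the nodes of all the trees $\mathcal S(w[D_i])$. This is a syntax tree of $w$.

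By Lemma 3.8, the sets $Y_i$ have cost at most $2k$, so they form a definable family. The trees $\mathcal S(w[D_i])$ are definable by relativizing the formulas for finite words to $D_i$. By (2), $\kappa(D_i)\le4k$, and by (3) the nodes inside $D_i$ have cost at most $5k$. Together with Section 3.3, this proves the following.

**Theorem 3.9.** *Every linked word $w$ of finite width has a syntax tree $\mathcal S(w)$ that depends only on its order and links. On words of width at most $k$, this tree is definable and its nodes have cost at most $5k$.*

## 4. RPOTL: Syntax and Semantics

We now label $\mathcal S(w)$ so that FO can recover $w$ from it, and write the result as an OP word.

### 4.1. Rules

The *type* of a pair of distinct positions records which of $<$, $R_1,\dots,R_m$ and their converses hold for it. Two positions $x,x'$ of a node $X$ are *equivalent in $X$* if $(x,y)$ and $(x',y)$ have the same type for every $y\notin X$. We call the equivalence classes the *classes* of $X$.

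A node $X$ has at most $\kappa(X)+1$ maximal intervals, and a matrix of rank $r$ has at most $2^r$ distinct rows. So, if $w$ has width at most $k$, each node has at most
$$c=(5k+1)2^{5k}$$
classes. If $X\subseteq X'$, each class of $X$ lies inside a class of $X'$. Hence the classes of all nodes form a laminar family, which contains the singletons.

With an arbitrary numbering of the classes, following a class up the tree could require composing permutations, which FO cannot do along a path. We choose the numbering to avoid this. For $x\neq y$, let $\lambda(x,y)$ be the least position that lies in some class containing $x$ but not $y$. Put
$$x\sqsubset y\iff\lambda(x,y)<\lambda(y,x).$$

**Lemma 4.1.** *The relation $\sqsubset$ is a definable linear order in which every class is convex.*

*Proof.* Definability follows from Theorem 3.9. By laminarity, a class containing $x$ but not $y$ is disjoint from a class containing $y$ but not $x$. So exactly one of $x\sqsubset y$ and $y\sqsubset x$ holds.

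Let $x,y,z$ be distinct. If some class contains $x$ and $y$ but not $z$, laminarity gives $\lambda(x,z)=\lambda(y,z)$ and $\lambda(z,x)=\lambda(z,y)$. Then $z$ compares in the same way with $x$ and with $y$. This proves convexity, and excludes a cycle on the three positions.

If no class contains exactly two of them, then $\lambda(x,y)=\lambda(x,z)$, and similarly for $y$ and $z$. The three positions are then ordered as three integers, so again there is no cycle. ∎

Number the classes of each node $1,2,\dots$ in the order $\sqsubset$. Let $Z$ be a node with children $Z_0$ and $Z_1$, where $\min Z\in Z_0$. The *rule* of $Z$ consists of the following data:

- for $i=0,1$, the map sending the number of a class of $Z_i$ to the number of the class of $Z$ that contains it;
- for each class number of $Z_0$ and each class number of $Z_1$, the type of the pairs $(x,y)$ with $x$ in the first class and $y$ in the second.

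The types are well defined because $Z_0$ and $Z_1$ are disjoint. By Lemma 4.1, **both maps are nondecreasing**. Only finitely many rules occur in words of width at most $k$.

### 4.2. The Parse Word

For a position $x$, the nodes with least element $x$ form a chain $\{x\}=Z^x_0\subset Z^x_1\subset\cdots$, in which each node is a child of the next. We declare $y_i=\min(Z^x_i\setminus Z^x_{i-1})$ to be the $i$-th child of $x$.

This defines an unranked ordered tree $T$ on $U$, with root $1$. The node $Z^x_i$ consists of $x$ and the subtrees of its first $i$ children. All proper subtrees are finite, so the preorder of $T$ is finite or of type $\omega$.

The *parse word* $\widehat w$ lists $U$ in this preorder, with delimiters added. A position keeps its propositions from $AP$, and receives *auxiliary propositions* that record:

- the rule of $Z^x_i$, if the position is the $i$-th child of $x$;
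- which links relate the position to itself, and whether $w$ is infinite;
- one of four structural labels, telling whether it is a leaf of $T$ and whether it is a last child. The root is not a last child.

The precedence matrix is the same for all $w$:

| | inner, not last | leaf, not last | inner, last | leaf, last |
|---|:-:|:-:|:-:|:-:|
| **inner** (last or not) | $\lessdot$ | $\lessdot$ | $\doteq$ | $\doteq$ |
| **leaf** (last or not) | $\gtrdot$ | $\gtrdot$ | $\gtrdot$ | $\gtrdot$ |

**Lemma 4.2.** *For $x,y\in U$, we have $\chi(x,y)$ in $\widehat w$ iff $y$ is a child of $x$ other than the first. The only other pair in $\chi$ joins the two delimiters of a finite word.*

*Proof.* We show by induction that, just after reading $x$, the stack holds $x$ on top of exactly those proper ancestors of $x$ that still have an unread child. This is true for the root. Let $y$ follow $x$ in preorder.

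If $x$ is not a leaf, then $y$ is its first child, and no pop occurs. If $x$ is a leaf, it is popped. This exposes its nearest ancestor with an unread child, which is the parent of $y$, and no further pop occurs. In both cases, $y$ replaces its parent if it is a last child, and is pushed otherwise. The invariant is preserved.

So a pop precedes the reading of $y$ exactly when $y$ is not a first child, and it exposes the parent of $y$. In a finite word, the last leaf is popped by the right delimiter, which exposes the left one. ∎

**Definition 4.3.** The formulas of *Reordered POTL* (RPOTL) are the POTL formulas over $AP$ and the auxiliary propositions. For a linked word $w$ of finite width and a position $x\in U$, we set $(w,x)\models\varphi$ iff $\varphi$ holds in $\widehat w$ at the occurrence of $x$.

The definition does not depend on a bound on the width. Given such a bound, all but finitely many auxiliary propositions are false everywhere.

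### 4.3. Motivating Examples

Nested words and OP words are MSO-decidable [LMPP15], so they have bounded width. The same holds for any class of finite words in which the graph formed by the successor and the links has bounded tree-width. Indeed, the order is MSO-definable from the successor, so adding it preserves bounded clique-width [CE12]. This covers multi-stack executions with boundedly many contexts or phases [MP11], and those of bounded split-width [CGN12].

For a direct example, suppose that a stack of $n$ calls is captured as a continuation and then unwound twice. The execution is $\mathbf{call}^n\,\mathbf{ret}_1^n\,\mathbf{ret}_2^n$, and call $i$ is linked to positions $2n+1-i$ and $3n+1-i$. For $n\ge2$ the links cross, and the set of these label sequences is not context-free. Group each call with its two returns, and join the groups in order. This gives a decomposition of width at most $6$.

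### 4.4. Comparison with the State of the Art

**Complete temporal logics.** Finite bases are known for words [Kam68], ordered trees [Mar05], Mazurkiewicz traces [DG06], nested words [AAB+08] and OP words [CMP22]. Those results give natural operators for one model each. Ours gives one logic for all MSO-decidable classes of linked words, and it relies on the last of them. Fortin [For19] proves the three-variable property for linear orders with monotone relations, which may have unbounded width. A bound on variables does not in general yield a finite basis [Hod94].

**Definable decompositions.** Decompositions have been produced by MSO transductions, possibly with counting, for bounded tree-width [BP16, BP22], bounded linear clique-width [BGP21] and bounded clique-width [Sie26]. These results need no order, but their transductions may guess sets and quantify over arbitrary sets. A temporal operator with FO semantics can do neither. Theorem 3.6 uses the order to dispense with both. Quantification over sets of bounded rank is studied for its own sake in [BPP+25].

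**Techniques.** Unbreakability comes from [CLP+19], and canonical decomposition by increasing cost from the theory of tangles (see [GS16]). The merging argument in Lemma 3.5 is the classical one for titanic sets [RS91, HO08]. The new step is the non-recursive round of Lemmas 3.2–3.4. Colcombet [Col07] showed that an MSO interpretation on trees is an MSO labeling followed by an FO interpretation. Lemma 4.1 plays a similar role here, with a labeling that is FO-definable in the word.

## 5. First-Order Completeness

We translate FO from $\widehat w$ to $w$ and back, and then apply Theorem 2.3. Both lemmas concern words of width at most a fixed $k$.

**Lemma 5.1.** *For every FO formula $\varphi(x)$ on OP words there is an FO formula $\varphi'(x)$ on linked words such that $\widehat w\models\varphi(x)$ iff $w\models\varphi'(x)$, for all $w$ of width at most $k$ and all $x\in U$.*

*Proof.* By Theorem 3.9 and Lemma 4.1, the nodes, their numbered classes and their rules are definable in $w$. A position $y$ is in the subtree of $x$ in $T$ iff some node with least element $x$ contains $y$. The children of $x$ are ordered by inclusion of the nodes $Z_i^x$.

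So the preorder of $T$ and all labels of $\widehat w$ are definable. By Lemma 4.2, so is $\chi$. Substitute these definitions in $\varphi$, and treat the delimiters by a case distinction at each quantifier. ∎

**Lemma 5.2.** *There are FO formulas that define the order and the links of $w$ in $\widehat w$, for all $w$ of width at most $k$.*

*Proof.* We work in $\widehat w$ and ignore its delimiters. By Lemma 4.2, $y$ is a child of $x$ iff either $\chi(x,y)$ holds, or $x$ is not a leaf and $y$ immediately follows it. A position $y$ is in the subtree of $x$ iff it does not precede $x$ and no position of the interval $(x,y]$ has its parent before $x$. So $T$ is definable, with its descendant relation and sibling order.

Name each singleton of $\mathcal S(w)$ by its element, and name $Z^x_i$, for $i\ge1$, by the $i$-th child of $x$. Membership in nodes is then definable, and so is inclusion between them. The rule of each non-singleton node is written on the position that names it.

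Let $x\ne y$, and let $Z$ be the least node containing both. Let $X$ and $Y$ be the children of $Z$ that contain $x$ and $y$, respectively. The type of $(x,y)$ is given by the rule of $Z$, once we know the number of the class of $x$ in $X$ and that of $y$ in $Y$.

The nodes from $\{x\}$ up to $X$ form a definable finite linear order. Each step in it carries a nondecreasing map, which is read from the rule of the larger node. The number of the class of $x$ in $X$ is the image of $1$ under the composition of these maps.

Extend each map to $\{1,\dots,c\}$ by repeating its last value. For a nondecreasing map $f$ of this set, each sequence $i,f(i),f^2(i),\dots$ is monotone, so $f^c=f^{c+1}$. These maps therefore form a finite aperiodic monoid. By the theorem of Schützenberger, McNaughton and Papert [Sch65, MP71], the sequences of elements of such a monoid with a prescribed product form an FO-definable language.

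Interpreting the corresponding sentences on the nodes from $\{x\}$ to $X$ defines the class number of $x$. The same works for $y$. Links from a position to itself are recorded in its label. ∎

**Theorem 5.3.** *RPOTL = FO with one free variable on every class of finite or infinite linked words of bounded width. In particular, this holds on every MSO-decidable class of linked words.*

*Proof.* Let $k$ bound the width, and keep only the finitely many auxiliary propositions that occur at width at most $k$.

By Lemma 5.2, an FO formula on $w$ translates into an FO formula on $\widehat w$. Theorem 2.3 gives an equivalent POTL formula for finite words, and one for $\omega$-words. We combine the two by testing the proposition that tells whether $w$ is infinite.

Conversely, a POTL formula translates into FO on $\widehat w$ by Theorem 2.3, and then into FO on $w$ by Lemma 5.1. The last statement follows from Proposition 2.2. ∎

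**Corollary 5.4.** *For all $k$ and $m$, the linked words with $m$ links and width at most $k$ have a finite basis, which does not depend on $AP$.*

*Proof.* Represent a POTL formula by three formulas on $w$. One gives its value at the current position. The other two are constant along the word, and give its values at the delimiters. By the proof of Lemma 5.1, the effect of each POTL operator on these triples is given by three modalities. Each of the finitely many auxiliary propositions is a nullary modality. None of these modalities mentions $AP$. ∎

**Corollary 5.5.** *Let $\mathcal C$ be a class of finite structures with finitely many unary and binary relations, in which one FO formula defines a linear order. If $\mathcal C$ is MSO-decidable or has bounded clique-width, then it has a finite basis.*

*Proof.* Adding the definable order preserves the expressive power of FO and MSO-decidability. It also preserves bounded clique-width [CE12]. Apply Proposition 2.2 and Corollary 5.4. ∎

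Corollary 5.5 applies, for example, to finite partially ordered executions of bounded tree-width over a fixed set of sequential processes, with the causal order and the process names in the signature. Listing the events process by process gives the required FO-definable order.

## 6. Model Checking

To state a model checking problem, we need a finite description of a set of executions. A *coding* $I$ consists of the following:

- a precedence matrix with no $\doteq$-cycles;
- an MSO sentence that selects some OP words over this matrix, called *codes*;
- MSO formulas that define in each code $v$ a linked word $I(v)$, whose positions are some of those of $v$.

Labeled trees written with parentheses are OP words of this kind. So codings include the descriptions of multi-stack executions by tree terms.

A *system* is an operator precedence automaton (OPA) $\mathcal B$ that accepts a set of codes, with Büchi acceptance if the codes are infinite. An OPA is a pushdown automaton whose stack moves are those of the parser of Section 2.3. The system *satisfies* $\varphi$ if $(I(v),1)\models\varphi$ for every accepted code $v$.

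We use two known results. Every MSO sentence on finite or infinite OP words over such a matrix is equivalent to an OPA, or to a Büchi OPA respectively, over the same matrix [LMPP15]. Emptiness of these automata, as of all pushdown automata, is decidable in polynomial time [BEM97]. The construction below follows the method of Gastin and Kuske for MSO-definable operators [GK03] (see also [BCGZ14]).

**Theorem 6.1.** *Fix a coding $I$. Given an RPOTL formula $\varphi$, one can build in time $2^{O(|\varphi|)}$ an OPA that accepts exactly the finite codes $v$ with $(I(v),1)\models\varphi$, and a Büchi OPA that does the same for infinite codes. Whether a system $\mathcal B$ satisfies $\varphi$ is decidable in time $2^{O(|\varphi|)}\cdot|\mathcal B|^{O(1)}$. The constants depend on $I$.*

*Proof.* MSO sentences about $I(v)$ translate into MSO sentences about $v$. So the range of $I$ is MSO-decidable, and by Proposition 2.2 its width is at most some fixed $k$.

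For each subformula $\psi$ of $\varphi$, add three bit tracks to the code. One marks the positions of $I(v)$ where $\psi$ holds. The other two are constant, and give the values of $\psi$ at the delimiters of $\widehat{I(v)}$. Precedence ignores the added bits.

Consider the statement that the tracks of $\psi$ result from applying its main operator to the tracks of its arguments. By the proof of Corollary 5.4, this is an MSO sentence on the extended code. Up to renaming the tracks, there are only finitely many such sentences, including those for propositions and Boolean connectives. Fix an automaton for each of them.

Take the product of one such automaton per subformula. Add two fixed components, which check that $v$ is a code and that the first position of $I(v)$ is marked for $\varphi$. All components follow the same matrix, so their stack moves coincide. In the infinite case, a counter that cycles through the components combines their Büchi conditions. The product has $2^{O(|\varphi|)}$ states and letters.

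By induction on subformulas, each code has exactly one assignment of tracks that passes the operator checks, namely the true one. Guessing the tracks gives the required automaton. For model checking, intersect $\mathcal B$ with the automaton for $\neg\varphi$ and test for emptiness. ∎

The proof is unchanged if we add any fixed finite set of MSO-definable operators on the original word. Examples are the LTL operators, and the POTL operators of each thread of a program.

**Corollary 6.2.** *For fixed $k$, $m$ and $AP$, RPOTL satisfiability over the linked words of width at most $k$ is in EXPTIME. Moreover, a class of linked words has bounded width iff it is contained in an MSO-decidable class.*

*Proof.* Code $w$ by writing its labeled tree $T$ with parentheses. If $w$ is infinite, the parenthesis of the root is never closed. The opening parentheses list the positions of $\widehat w$, and by Lemmas 4.2 and 5.2 fixed formulas define $w$ on them.

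Take as codes all the words in which these formulas define a linked word of width at most $k$. Being a linked word is an MSO condition, and so is the bound on the width, by Corollary 3.7. The range of this coding is exactly the class of words of width at most $k$. That class is therefore MSO-decidable, and Theorem 6.1 applies to it. The remaining implication is Proposition 2.2. ∎

## 7. Conclusions

For finite words and $\omega$-words with finitely many binary relations, decidability of MSO guarantees an FO-complete temporal logic with finitely many modalities. For every fixed MSO coding, this logic has singly exponential automata. OP words are general enough to explain the result: at bounded width, every linked word is an OP word up to an FO-definable reordering and relabeling.

Three questions are not addressed here. We have not shown bounded width to be necessary for a finite basis. Our proof does not cover relations of higher arity, because it relies on the submodularity of matrix rank. Finally, we have not estimated how the constants of Theorem 6.1 grow with the width, and a practical tool would need direct automata for the operators.

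## Appendix A. Omitted Proof: Decidability and Width

We use two published theorems.

- If satisfiability of MSO extended with an even-cardinality predicate is decidable on a class of finite simple undirected graphs, then the class has bounded clique-width [CO07].
- MSO transductions between classes of labeled graphs, directed or undirected, preserve bounded clique-width [CE12].

*Proof of Proposition 2.2.* Suppose first that a finite linked word, with edge relations $<,R_1,\dots,R_m$, has a clique-width expression with $q$ labels. Let $X$ be the set of positions created by a subexpression. Two positions of $X$ that carry the same label at that stage have the same relations with every position outside $X$.

Since $<$ is one of these relations, $X$ has at most $q$ maximal intervals, so $g(X)\le2q$. Each of the $2m$ link matrices has rank at most $q$. The expression therefore gives a decomposition of width at most $(2m+2)q$. This proves the statement about clique-width.

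Now let $\mathcal C$ be MSO-decidable, and let $\mathcal C'$ be the class of the nonempty finite prefixes of its members. MSO can say that some finite prefix satisfies a given sentence, so $\mathcal C'$ is MSO-decidable too.

For $w\in\mathcal C'$, define an undirected graph $G(w)$ as follows. Its vertices are the positions $x$, together with two copies $x_S^+$ and $x_S^-$ of each position for each relation $S$ among $<,R_1,\dots,R_m$. Each position is adjacent to its copies, and $x_S^+$ is adjacent to $y_S^-$ iff $S(x,y)$ holds.

A set of vertices of $G(w)$ is described by $2m+3$ sets of positions, and parity is MSO-definable on a finite linear order. So every sentence about $G(w)$ in MSO with the even-cardinality predicate translates effectively into an MSO sentence about $w$. By [CO07], the graphs $G(w)$ have bounded clique-width.

An MSO transduction recovers $\langle U,<,R_1,\dots,R_m\rangle$ from $G(w)$ by guessing the $2m+3$ layers. By [CE12], $\mathcal C'$ has bounded clique-width. By the first part of the proof, $\mathcal C$ has bounded width. ∎
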